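\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\col}{\operatorname{col}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{A Closed-Loop Separation Between Min-Max and Regularized Data-Driven Predictive Control at Long Horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regularized data-driven predictive control (DDPC) selects optimistically among the non-unique solutions to the behavioral representation, whereas min-max DDPC selects pessimistically. We prove that this choice can change the order of the closed-loop regret. We study quadratic regulation of a stable, controllable linear system with measured state, using $T$ data windows of length $L$ generated by white Gaussian excitation. The horizon satisfies $L^2\gg T$, while $T/L$ exceeds a constant for independent windows, or a multiple of $\log^3T$ for Hankel data. Under Gaussian process noise, subspace predictive control and its projection-based and squared-norm regularizations have regret at least of order $(L/T)^2$, even with oracle tuning. For Hankel data this holds for almost every plant of order at least three. For independent windows it holds under an explicit nondegeneracy condition, and regularizers with computable negative weights remove the leading bias. We then build a tuning-free min-max scheme from complex solutions to the behavioral representation. For any noise independent of the excitation, every holomorphic function of its predictor is exactly unbiased on an explicit event. If the noise is also spectrally flat, the regret is $O(1/T)$ in probability, and the same accuracy holds for the control law under input constraints.
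\end{abstract}

\begin{IEEEkeywords}
Data-driven control, predictive control, min-max optimization, regret, instrumental variables.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{T}{he} fundamental lemma \cite{willems} allows a predictive controller to be written directly in terms of recorded trajectories \cite{coulson}. When the records are noisy, the resulting data equations have many solutions, and different solutions predict different outputs. Subspace predictive control (SPC) takes the solution of least norm \cite{favoreel}. Regularized data-driven predictive control (DDPC) lets the optimizer choose one and charges a penalty for the choice \cite{dorfler,breschi}.

Wang, Liu and Shang \cite{wang} observed that the second approach is a min-min problem, and is therefore optimistic. They handed the free part of the solution to an adversary instead. In their simulations, no amount of optimism improved on SPC, while pessimism lowered the \emph{average} closed-loop cost. Their theorems show that a large enough uncertainty set covers the true output, which does not explain this finding. It has remained unclear whether a min-max use of the non-unique solutions can provably outperform every tuning of the optimistic schemes in closed loop, and how much pessimism is appropriate.

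In this paper, we answer these questions for long horizons. We consider quadratic regulation of a stable, controllable plant with measured state. The data are $T$ windows of length $L$, generated by white Gaussian excitation whose covariance is matched to the input weight. The windows either overlap, forming a Hankel matrix, or are independent. We let $L$ range from well above $\sqrt T$ up to a small multiple of $T/\log^3T$ in the first case, and of $T$ in the second. The results are as follows.
\begin{enumerate}
\item Under Gaussian process noise, the feedback gain of SPC has an explicit bias term of order $L/T$ (Theorem~\ref{th:bias}). For independent windows, it equals the effect of optimistic regularization applied to the \emph{true} model.
\item No nonnegative weights on the usual quadratic regularizers bring the regret below order $(L/T)^2$ (Theorem~\ref{th:lower}). This holds for almost every plant of order at least three with Hankel data, and under a nondegeneracy condition with independent windows. In the latter case the min-max scheme of \cite{wang} removes the leading bias, once it is given a computable radius and a computable correction of its cost.
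\item For any noise that is independent of the excitation, a suitable \emph{complex} solution to the data equations makes every holomorphic design exactly unbiased on an explicit event (Theorem~\ref{th:exact}). No noise model or noise bound enters the construction.
\item In real variables, this solution defines a min-max DDPC scheme with no tuning parameter. For spectrally flat noise, its regret is $O(1/T)$ over the whole range of horizons (Theorem~\ref{th:rate}).
\end{enumerate}
The ratio between the two regrets can thus be as large as $T$, up to logarithmic factors for Hankel data.

Several earlier works are close to ours. Sasfi \emph{et al.} \cite{sasfi} also interpret regularized DDPC as optimistic, and bound a value at risk by a min-max problem. Chiuso \emph{et al.} \cite{chiuso} derive a positive regularizer from the conditional expectation of the planned cost. He \emph{et al.} \cite{he} give closed-loop risk bounds of Cram\'er--Rao type at a fixed horizon and compare several schemes numerically. The bias studied in \cite{moffat} stems from feedback during data collection, whereas ours is present with open-loop data. To our knowledge, none of these works separates the regret rates of optimistic and pessimistic schemes. Second-order comparisons of optimism and pessimism appear in \cite{gotoh} for stochastic programs, and negative ridge penalties appear in \cite{kobak} for regression. Bias that grows with the number of parameters is a classical theme in statistics \cite{nagar,koltchinskii}.

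Our construction combines instrumental variables, which have been used in DDPC before \cite{wingerden,wangiv}, with the complex-variable bias correction of Stefanski \cite{stefanski,novick}. That correction adds an imaginary copy of a Gaussian \emph{noise} with known covariance. We add an imaginary copy of the \emph{excitation}, and this is why the noise may be arbitrary. The order $1/T$ is that of the known lower bounds for learning linear quadratic regulators \cite{lee}. Under white process noise it is also attained by identifying a one-step model \cite{mania}. Our comparison is between schemes that work with the multi-step data matrices at a given horizon.

Section II introduces the setting and two auxiliary estimates. Section III analyzes SPC and its regularizations. Section IV develops the new min-max scheme. Section V works out a scalar example, and Section VI concludes.

\textit{Notation:} $\col(\cdot)$ denotes vertical stacking and $x_{[i:j]}=\col(x(i),\dots,x(j))$. The $k$-th block of a stacked matrix $\mu$ is $\mu(k)$, counting from zero. $\|\cdot\|$ is the Euclidean or spectral norm. The transpose $(\cdot)^\top$ never includes conjugation. The letter $c$ denotes positive constants that may change from line to line. They depend on the plant and on other fixed quantities, but not on $L$ or $T$; the same applies to $O(\cdot)$ and to $\alpha\in(0,1)$.

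\section{Preliminaries}

\subsection{System, Data and Regret}
Consider
\begin{equation}\label{eq:sys}
x(t+1)=Ax(t)+Bu(t)+Ee(t),\quad y(t)=Cx(t),
\end{equation}
with $x,e\in\mathbb R^n$ and $u\in\mathbb R^m$. Throughout, $A$ is Schur stable, $(A,B)$ is controllable, and $x(t)$ is available to the controller. For a coprime scalar ARX model, $x(t)$ can be the window of past inputs and outputs. With $u_f=u_{[t:t+L-1]}$, $e_f=e_{[t:t+L-1]}$ and $y_f=y_{[t+1:t+L]}$, we have
\[
y_f=\Theta\phi+Ne_f,\quad \phi=\col(x(t),u_f),\quad \Theta=[\Gamma\ \ M].
\]
Here $\Gamma=\col(CA,\dots,CA^L)$, and $M,N$ are block lower triangular with $M_{ij}=CA^{i-j}B$ and $N_{ij}=CA^{i-j}E$.

The vectors $\phi,y_f,e_f$ of $T$ recorded windows form the columns of $\Phi,Y_f,E_f$. We treat two data formats:
\begin{itemize}
\item[(H)] the windows start at $t=1,\dots,T$ in one run;
\item[(I)] the windows come from $T$ independent runs.
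\end{itemize}
Each run begins $n$ steps before its first window. Put
\[
\ell=\log T\ \text{in (H)},\quad \ell=1\ \text{in (I)},\quad \rho=\sqrt{L\ell/T}.
\]
We always assume $T\ge3$. The quantitative results require
\begin{equation}\label{eq:range}
L\ge\log T,\qquad T\ge c_0L\ell^3,
\end{equation}
where $c_0$ is a sufficiently large constant. Note that \eqref{eq:range} gives
\begin{equation}\label{eq:small}
\rho\le c_0^{-1/2}/\ell,\qquad \rho^3\le c_0^{-1/2}L/T .
\end{equation}

The predicted cost is $\mathcal J(u_f,y_f)=\|u_f\|^2+\|y_f\|^2$, and the excitation will have identity covariance. General weights $Q,R$ reduce to this case by rescaling when the excitation covariance is a multiple of $R^{-1}$. For one input this is automatic.

The regret $\Reg(K)$ of a feedback $u=Kx$ is its excess infinite-horizon cost over the optimal gain $K_\star$, for $e=0$ and $x(0)\sim\mathcal N(0,I)$. Equivalently, it is the excess average cost under a white state disturbance of unit covariance. It is infinite if $K$ is not stabilizing. Let $P$ be the stabilizing Riccati solution for the weights $(C^\top C,I)$, and let $\Psi=I+B^\top PB$. Completing squares gives $\Reg(K)=\tr[(K-K_\star)^\top\Psi(K-K_\star)\Sigma_K]$, where $\Sigma_K\succeq I$ is the closed-loop Gramian. Hence
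\begin{equation}\label{eq:reg}
\|K-K_\star\|^2\le\Reg(K)\le c\|K-K_\star\|^2,
\end{equation}
where the upper bound holds in a neighborhood of $K_\star$.

Let $H=I+M^\top M$ and $W=(I+MM^\top)^{-1}$, and let $\iota$ be the first $m$ columns of the identity of size $mL$. Define
\begin{equation}\label{eq:mu}
\begin{aligned}
\mu_0&=H^{-1}\iota, & \mu_1&=-H^{-1}M^\top\Gamma,\\
\phi_0&=\col(0,\mu_0), & \phi_1&=\col(I,\mu_1),\\
\nu_i&=\Theta\phi_i, & \eta_i&=N^\top\nu_i .
\end{aligned}
\end{equation}
The model-based receding horizon gain is $K_L=\mu_1(0)$. Convergence of the Riccati recursion gives $K_L=K_\star+O(\alpha^L)$. With $A_\star=A+BK_\star$, it also gives, as $L\to\infty$,
\begin{equation}\label{eq:lim}
\begin{gathered}
\mu_1(k)\to K_\star A_\star^k,\qquad \mu_0(0)\to\Psi^{-1},\\
\mu_0(k+1)\to K_\star A_\star^{k}B\Psi^{-1}.
\end{gathered}
\end{equation}

\subsection{SPC, Regularized DDPC and Min-Max DDPC}
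The solutions of $\Phi g=\phi$ are $g=\Phi^\dagger\phi+\Phi^\perp w$, where $\Phi^\perp=I-\Phi^\dagger\Phi$. Consider the family
\begin{equation}\label{eq:family}
\min_{u_f}\ \operatorname*{ext}_{w}\ \mathcal J(u_f,Y_fg)+\beta T\|\Phi^\dagger\phi\|^2+\frac T\theta\|\Phi^\perp w\|^2 ,
\end{equation}
where ext means min for $\theta>0$, max for $\theta<0$, and $w=0$ for $\theta=0$. SPC is the case $\theta=\beta=0$. Projection-based regularization \cite{dorfler} is the case $\theta>0$, $\beta=0$. The penalty $\lambda\|g\|^2$ is the case $\beta=1/\theta=\lambda/T$. For $\theta<0$ and $\beta=0$, \eqref{eq:family} is the Lagrangian form of the open-loop min-max problem of \cite{wang}.

Put $\hat\Theta=[\hat\Gamma\ \hat M]=Y_f\Phi^\dagger$, $\hat S=Y_f\Phi^\perp Y_f^\top/T$ and $\hat\Sigma=\Phi\Phi^\top/T$. If $\hat\Sigma\succ0$ and $I+\theta\hat S\succ0$, eliminating $w$ as in \cite{mattsson} leaves
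\begin{equation}\label{eq:reduced}
\|u_f\|^2+\phi^\top\big[\hat\Theta^\top(I+\theta\hat S)^{-1}\hat\Theta+\beta\hat\Sigma^{-1}\big]\phi .
\end{equation}
We write the first block of its minimizer as $K_{\theta,\beta}\,x$.

\subsection{Two Auxiliary Estimates}
We use the Hanson--Wright inequality and net arguments \cite{vershynin}. We also use the Poincar\'e inequality $\operatorname{Var}f\le\Ex\|\nabla f\|^2$ for functions of a standard Gaussian vector \cite{blm}. Two facts from harmonic analysis are needed \cite{zygmund}. Restricting Fourier coefficients to an interval is bounded on $L^4$, uniformly in the interval (M.~Riesz). A trigonometric polynomial of degree $d$ is bounded by twice its maximum on a grid of $O(d)$ points (Bernstein).

A stacked vector $v$ consists of a fixed number of scalar sequences, one per channel. In format (H), let $|v|_\sharp$ be the sum of the $L^4$ norms of their Fourier transforms, with normalized measure. In format (I), let $|v|_\sharp=\|v\|$. For sequences of length $O(L)$,
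\begin{equation}\label{eq:norms}
\|v\|\le|v|_\sharp\le\min\{\|v\|_1,\ cL^{1/4}\|v\|\}.
\end{equation}
For a matrix $X$, let $\|X\|_\sharp$ be the largest of $\|X\|$ and the norms of $X$ and $X^\top$ induced by $|\cdot|_\sharp$. This norm is submultiplicative. By the Riesz theorem, a section of a Toeplitz matrix has $\sharp$-norm at most $c$ times the supremum of its symbol.

Call an $L\times L$ block matrix a \emph{corner} if its $(i,j)$ block is $O(\alpha^{i+j}+\alpha^{2L-i-j})$. Call it \emph{nearly Toeplitz} if it differs by a corner from the Toeplitz section of a fixed symbol with geometrically decaying coefficients. The symbols of $M$ and $N$ are $G(\omega)=\sum_kCA^kBe^{\ii k\omega}$ and $G_e(\omega)=\sum_kCA^kEe^{\ii k\omega}$.

\begin{lemma}\label{le:toep}
The matrices $M,N,H^{-1},W$, their transposes and their fixed finite products are nearly Toeplitz. Their symbols are obtained by the corresponding operations on $G$ and $G_e$. These matrices and $\Theta$ have bounded $\sharp$-norm and bounded absolute row and column sums. The $k$-th blocks of $\mu_i,\nu_i,\eta_i$ are $O(\alpha^k)$.
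\end{lemma}
\begin{proof}
The product of two Toeplitz sections differs from the section of the product symbol by the terms whose inner index lies outside $[0,L-1]$. These terms form a corner. A corner multiplied by a matrix with blocks $O(\alpha^{|i-j|})$ is again a corner, after increasing $\alpha$. This settles products.

For a small fixed $\epsilon$, conjugation by $\diag(e^{\pm\epsilon i}I)$ changes $H\succeq I$ by at most $1/2$ in norm. Hence $\|(H^{-1})_{ij}\|\le2e^{-\epsilon|i-j|}$. Let $X$ be the Toeplitz section of the rational symbol $(I+G^*G)^{-1}$. Then $I-HX$ is a corner, and so is $H^{-1}-X=H^{-1}(I-HX)$. Finally, $W=I-MH^{-1}M^\top$. The remaining claims follow from \eqref{eq:norms} and the geometric decay of corners and of $\Gamma$.
\end{proof}

Let $s$ be one scalar channel of the experiment, and let $\|s\|$ be the norm of all its samples. Its data matrix $\mathcal H(s)$ has $T$ columns. Each column holds the samples at offsets $-n,\dots,L$ from the start of a window. Put $\mathsf C(s,s')=\mathcal H(s)\mathcal H(s')^\top/T$ and
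\[
\langle s\rangle=
\begin{cases}
T^{-1/2}\sup_\omega\big|\sum_ts(t)e^{\ii\omega t}\big| & \text{in (H)},\\
T^{-1/2}\|\mathcal H(s)\| & \text{in (I)}.
\end{cases}
\]
For a vector signal, $\langle\cdot\rangle$ is the maximum over channels. We call signals \emph{Gaussian} if they are linear images, with operator norm $O(1)$, of one standard Gaussian vector. In format (I) they must also be i.i.d.\ across runs.

\begin{lemma}\label{le:gram}
(a) For all complex signals $s,s'$ and vectors $v,v'$,
\begin{equation}\label{eq:bilin}
|v^\top\mathsf C(s,s')v'|\le c\,|v|_\sharp|v'|_\sharp\,\|s\|\,\langle s'\rangle/\sqrt T .
\end{equation}
(b) Let \eqref{eq:range} hold and let $s$ be Gaussian. Then $\Ex\langle s\rangle^4\le c\ell^2$. With probability at least $1-T^{-9}$, $\langle s\rangle\le c\sqrt\ell$ and
\[
\|\mathsf C(s,s')-\Ex\mathsf C(s,s')\|_\sharp\le
\begin{cases}
c\rho, & s'\text{ Gaussian},\\
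c\rho\langle s'\rangle, & s'\text{ deterministic}.
\end{cases}
\]
\end{lemma}
\begin{proof}
In format (I), part (a) follows from $\|\mathcal H(s)\|\le\|s\|$. For (b), take nets of size $e^{O(L)}$ on the two unit spheres. For each pair of net vectors, apply the Hanson--Wright inequality, or the Gaussian tail bound if $s'$ is deterministic. Since $\log T\le L\le T$, a union bound gives the claim. The choice $s'=s$ yields the bounds on $\langle s\rangle$.

Now consider format (H), with signals extended by zero. The quantity $Tv^\top\mathsf C(s,s')v'$ is the sum over $1\le t\le T$ of the product of two correlations, that of $v$ with $s$ and that of $v'$ with $s'$. By H\"older's inequality, the transform of the first has $L^{4/3}$ norm at most $|v|_\sharp\|s\|$. The transform of the second has $L^4$ norm at most $|v'|_\sharp\sqrt T\langle s'\rangle$. Restrict the second to $[1,T]$ by the Riesz theorem. Parseval's identity and H\"older's inequality then give (a).

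For (b), the transform of any $d\le cT$ consecutive samples of $s$ has variance $O(d)$ at each frequency. By the grid bound, its supremum is $O(\sqrt{d\log T})$, both with the required probability and in fourth moment. This proves the claims on $\langle s\rangle$.

Write the sum over $1\le t\le T$ that defines $\mathsf C(s,s')$ as the sum over all integers $t$, minus the sums over $t\le0$ and $t>T$. The first part is a Toeplitz section with symbol
\[
p(\omega)=\frac1T\sum_{|t-t'|\le L+n}s(t)s'(t')e^{\ii\omega(t-t')}.
\]
If $s'$ is Gaussian, $p(\omega)$ is a Gaussian quadratic form with Frobenius norm $O(\sqrt{L/T})$ and operator norm $O(L/T)$. If $s'$ is deterministic, $p(\omega)$ is Gaussian with standard deviation $O(\langle s'\rangle\sqrt{L/T})$. The tail bounds and a grid show that $\sup_\omega|p-\Ex p|$ is $O(\rho)$ or $O(\rho\langle s'\rangle)$, respectively.

After reversing $t$, each of the other two parts is $1/T$ times a product of two Toeplitz sections. Each factor involves only $O(L)$ consecutive samples. A Gaussian factor thus has $\sharp$-norm $O(\sqrt{L\log T})$, with the required probability and in fourth moment. A deterministic factor has $\sharp$-norm $O(\sqrt T\langle s'\rangle)$, because the transform of the whole signal is a symbol for it. These parts and their expectations are therefore $O(\rho^2)$ or $O(\rho\langle s'\rangle)$.
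\end{proof}

\section{The Hidden Optimism of SPC}

This section identifies the systematic error of SPC and shows that regularization cannot remove it. We use a setting that is favorable to SPC, with white noise, exact measurements and no feedback in the data.

\begin{ass}\label{as:gauss}
The offline signals $u$ and $e$ are independent white Gaussian sequences with identity covariance. The state is stationary with covariance $\Sigma_x$, and $x,u,y$ are recorded exactly.
\end{ass}

\subsection{The Bias of the Feedback Gain}
Let $\Sigma=\diag(\Sigma_x,I)$. Let $K^0_{\theta,\beta}$ be the gain obtained from \eqref{eq:reduced} with the true matrices $(\Theta,NN^\top,\Sigma)$ in place of $(\hat\Theta,\hat S,\hat\Sigma)$. Then $K^0_{0,0}=K_L$. Differentiating the normal equations shows that the partial derivatives of $K^0_{\theta,\beta}$ at the origin are $\eta_0^\top\eta_1$ and $-\mu_0^\top\mu_1$. Denote their limits as $L\to\infty$ by $\mathcal D_\theta$ and $\mathcal D_\beta$.

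Let $a_d$ and $b_d$ be the Fourier coefficients of the even functions
\[
a=\tr(I+G^*G)^{-1},\qquad b=\tr G_e^*(I+GG^*)^{-1}G_e .
\]
Extend $\mu_1$ to negative times by $\mu_1(-k)=(A^{k-1}B)^\top\Sigma_x^{-1}$ for $k\ge1$. Set all other blocks of $\mu_i,\eta_i$ outside $[0,L-1]$ to zero. In format (H), define
\begin{equation}\label{eq:B}
\begin{aligned}
\mathcal B=\lim_{L\to\infty}\sum_{k,k'}\big[&a_{k-k'}\,\eta_0(k)^\top\eta_1(k')\\
&-b_{k-k'}\,\mu_0(k)^\top\mu_1(k')\big].
\end{aligned}
\end{equation}
In format (I), keep only the terms with $k=k'$, so that
\begin{equation}\label{eq:BI}
\mathcal B=a_0\mathcal D_\theta+b_0\mathcal D_\beta .
\end{equation}
All these limits exist by \eqref{eq:lim} and Lemma~\ref{le:toep}.

\begin{theorem}\label{th:bias}
Let Assumption~\ref{as:gauss} and \eqref{eq:range} hold, and let $L^2/T\to\infty$. There is $\epsilon_0>0$ such that, with probability tending to one,
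\begin{equation}\label{eq:expansion}
\begin{aligned}
&\Big\|K_{\theta,\beta}-K^0_{\theta,\beta}-\frac LT\mathcal B\Big\|\\
&\qquad\le c\rho^3+c\rho\min\{1,|\theta|+|\beta|\}+o(L/T)
\end{aligned}
\end{equation}
simultaneously for all $(\theta,\beta)\in[0,\infty)^2\cup[-\epsilon_0,\epsilon_0]^2$. The constant $c$ does not depend on $c_0$.
\end{theorem}
\begin{proof}
Put $D=E_f\Phi^\top/T$ and $F=\hat\Sigma-\Sigma$. Both have mean zero. By Lemma~\ref{le:gram}, with probability tending to one, $D$, $F$ and $E_fE_f^\top/T-I$ are $O(\rho)$. On this event,
\begin{equation}\label{eq:pert}
\begin{gathered}
\Delta\triangleq\hat\Theta-\Theta=ND\hat\Sigma^{-1}=O(\rho),\\
\hat S=N(I+O(\rho))N^\top .
\end{gathered}
\end{equation}

\emph{Step 1: reduction to SPC.} For $\theta\ge0$, the matrix $I+\theta\hat S$ lies between $(1\pm c\rho)(I+\theta NN^\top)$. Its inverse is thus within $c\rho$ of $(I+\theta NN^\top)^{-1}$, uniformly in $\theta$. Divide the normal equations of \eqref{eq:reduced} by $1+\beta$. For $\theta,\beta\ge0$, their matrix and right-hand side are then within $c\rho$ of the true ones, which are bounded, and the true matrix is $\succeq I$. So $K_{\theta,\beta}-K^0_{\theta,\beta}=O(\rho)$ on $[0,\infty)^2$.

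On a small square $[-\epsilon_0,\epsilon_0]^2$, all inverses involved are bounded. The derivatives of the gain in $(\theta,\beta)$ are then Lipschitz in $(\hat\Theta,\hat S,\hat\Sigma)$, so the derivatives of $K_{\theta,\beta}-K^0_{\theta,\beta}$ are $O(\rho)$. It therefore suffices to prove \eqref{eq:expansion} for $\theta=\beta=0$.

\emph{Step 2: second-order expansion.} The matrix of the optimality conditions of SPC in the variables $(y_f,u_f)$ is
\[
\hat{\mathcal K}=\begin{bmatrix}-I&\hat M\\ \hat M^\top&I\end{bmatrix},\quad
\hat{\mathcal K}^{-1}=\begin{bmatrix}-W&MH^{-1}\\ H^{-1}M^\top&H^{-1}\end{bmatrix}+O(\rho).
\]
The solution is $\hat hx$, where $\hat{\mathcal K}\hat h=\col(-\hat\Gamma,0)$. Put $h_i=\col(\nu_i,\mu_i)$ and $q_i=\col(\Delta\phi_i,(\hat M-M)^\top\nu_i)$. By \eqref{eq:mu}, $\hat{\mathcal K}(\hat h-h_1)=-q_1$ and $\hat{\mathcal K}h_0=\col(0,\iota)+q_0$. As $\hat{\mathcal K}$ is symmetric, this gives the identity
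\[
K_{0,0}-K_L=-\nu_0^\top\Delta\phi_1-\phi_0^\top\Delta^\top\nu_1+q_0^\top\hat{\mathcal K}^{-1}q_1 .
\]
Let $p_i=D\Sigma^{-1}\phi_i$, $d_i=D^\top\eta_i$ and $f_i=F\Sigma^{-1}\phi_i$. Let $d_i^u$ consist of the input rows of $d_i$. Using $\hat\Sigma^{-1}=\Sigma^{-1}-\Sigma^{-1}F\Sigma^{-1}+O(\rho^2)$, we find that $K_{0,0}-K_L$ equals, up to $O(\rho^3)$,
\begin{subequations}
\begin{align}
&-\eta_0^\top p_1-p_0^\top\eta_1\label{eq:t1}\\
&+(d_0^u)^\top H^{-1}d_1^u-p_0^\top N^\top WNp_1\label{eq:t2}\\
&+p_0^\top N^\top MH^{-1}d_1^u+(d_0^u)^\top H^{-1}M^\top Np_1\label{eq:t3}\\
&+d_0^\top\Sigma^{-1}f_1+f_0^\top\Sigma^{-1}d_1 .\label{eq:t4}
\end{align}
\end{subequations}
These terms are polynomials in the underlying Gaussian variables. We estimate them without conditioning on any event.

\emph{Step 3: fluctuations.} By Lemma~\ref{le:toep}, $\phi_i$ and $\eta_i$ are absolutely summable, uniformly in $L$. Each entry of $p_i,d_i,f_i$ is therefore a centered Gaussian quadratic form with Frobenius norm $O(T^{-1/2})$, and its fourth moment is $O(T^{-2})$. It follows that \eqref{eq:t1} is $O(T^{-1/2})=o(L/T)$ in root mean square. It also follows that $\|p_i\|,\|d_i\|,\|f_i\|$ have fourth moments $O(L^2/T^2)$.

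The differential of an entry of \eqref{eq:t2}--\eqref{eq:t4} is a sum of boundedly many terms $v^\top\mathsf C(\mathrm ds,s')v'$ with Gaussian $s,s'$. One of $v,v'$ has bounded $\ell_1$ norm. The Euclidean norm of the other is at most $c\max_i\{\|p_i\|,\|d_i\|,\|f_i\|\}$. By \eqref{eq:norms}, \eqref{eq:bilin} and the Poincar\'e inequality, the variance of the entry is at most
\[
c\,L^{1/2}\cdot\frac LT\cdot\frac\ell T=o(L^2/T^2).
\]
It remains to compute the means.

\emph{Step 4: means.} Take format (H) and define
\[
s_i(t)=\phi_i^\top\Sigma^{-1}\phi(t),\qquad s_i'(t)=\sum_{k\ge0}\eta_i(k)^\top e(t+k),
\]
where $\phi(t)$ is the $t$-th column of $\Phi$. With the extension of $\mu_1$ to negative times,
\[
s_i(t)=\sum_{k\in\mathbb Z}\mu_i(k)^\top u(t+k)+s_i^e(t).
\]
Here $s_0^e=0$, and $s_1^e(t)$ is linear in $e(t-1),e(t-2),\dots$. Moreover,
\begin{align*}
p_i(j)&=\tfrac1T\textstyle\sum_te(t+j)s_i(t)^\top,\\
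d_i^u(j)&=\tfrac1T\textstyle\sum_tu(t+j)s_i'(t)^\top .
\end{align*}
In \eqref{eq:t2} and \eqref{eq:t3}, the contribution of $s_1^e$ is odd in $u$ and has mean zero.

Let $X=N^\top WN$. Since $u$ and $e$ are independent and white,
\[
\Ex\,p_0^\top Xp_1=\sum_{j,l}\frac{T-|j-l|}{T^2}\tr X_{jl}\sum_k\mu_0(k)^\top\mu_1(k-j+l).
\]
The inner sum decays geometrically in $|j-l|$. By Lemma~\ref{le:toep}, $L^{-1}\sum_{j-l=d}\tr X_{jl}$ is bounded and tends to $b_d$. The same computation applies to $(d_0^u)^\top H^{-1}d_1^u$, with $u$ and $e$ exchanged and $a_d$ in place of $b_d$. Hence \eqref{eq:t2} has mean $(L/T)(\mathcal B+o(1))$.

The first term in \eqref{eq:t3} is $T^{-2}$ times the sum of
\[
\mu_0(k)^\top u(t+k)\,e(t+j)^\top X'_{jl}\,u(t'+l)\,e(t'+k')^\top\eta_1(k')
\]
over all indices, where $X'=N^\top MH^{-1}$. A nonzero mean requires $t+k=t'+l$ and $t+j=t'+k'$, and hence $j+l=k+k'$. For given $k,k'$, this leaves at most $T(|k|+|k'|+1)$ choices of $(t,t',j,l)$. The mean is thus $O(1/T)$ by geometric decay. The second term in \eqref{eq:t3} leads to the same condition and the same bound.

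In \eqref{eq:t4}, the $n$ state rows contribute $O(1/T)$. Up to transposition, the input rows contribute sums of
\[
s_i'(t)\,u(t+j)^\top\big[u(t'+j)s_{1-i}(t')^\top-\mu_{1-i}(j)\big].
\]
Everything here is odd in $e$ except the part containing $s^e_{1-i}(t')$. Averaging that part over $u$ forces $t=t'$. Its mean then vanishes, because $s_i'(t)$ and $s^e_{1-i}(t)$ are independent.

In format (I), the entries of $p_i,d_i,f_i$ are averages of independent centered terms. Only products from the same run have nonzero mean, and these are the terms with $t=t'$ above. In \eqref{eq:t2} this forces $j=l$ and gives \eqref{eq:BI}. The other bounds are unchanged.
\end{proof}

By \eqref{eq:BI}, SPC on independent windows acts, to leading order, like the regularized controller of the \emph{true} plant with weights $\theta=a_0L/T$ and $\beta=b_0L/T$. The reason is that each of the $L$ planned inputs has a spurious effect of size $T^{-1/2}$ on the first outputs, and the optimizer exploits all of them at once. SPC is thus already optimistic before any regularizer is added.

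\subsection{Regularization Cannot Remove the Bias}

\begin{theorem}\label{th:lower}
Let Assumption~\ref{as:gauss} and \eqref{eq:range} hold, and let $L^2/T\to\infty$. Each of the following holds with probability tending to one.
\begin{enumerate}
\item[(i)] In format (I), suppose that $A$ is invertible, $C\ne0$ and ${\rm im}(B)\subseteq{\rm im}(E)$. Then, simultaneously for all $\theta,\beta\ge0$,
\begin{equation}\label{eq:lower}
\Reg(K_{\theta,\beta})\ge\frac1c\Big(\frac LT+\min\{1,|\theta|+|\beta|\}\Big)^2 .
\end{equation}
\item[(ii)] In format (H), let $n\ge3$. For Lebesgue-almost every $(A,B,C,E)$ with $A$ Schur stable, \eqref{eq:lower} holds simultaneously for all $\theta,\beta\ge0$ and for all $(\theta,\beta)$ in a fixed neighborhood of the origin.
\item[(iii)] In format (I), choose the nonpositive weights
\begin{equation}\label{eq:tuning}
\begin{aligned}
\hat\theta&=-T^{-1}\tr(I+\hat M^\top\hat M)^{-1},\\
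\hat\beta&=-T^{-1}\tr\big[(I+\hat M\hat M^\top)^{-1}\hat S\big].
\end{aligned}
\end{equation}
Then $\Reg(K_{\hat\theta,\hat\beta})\le c(L/T)^3+o(L^2/T^2)$.
\end{enumerate}
\end{theorem}
\begin{proof}
We first find a functional of the gain that is monotone in both weights. Suppose that $A$ is invertible and that the limit of $\eta_0$ is nonzero. Let $\Xi=A^{-1}B$, so that $\Gamma\Xi=M\iota$. Then
\begin{align*}
\varphi(\theta,\beta)&\triangleq\tr(I+K^0_{\theta,\beta}\Xi)\\
&=\tr\iota^\top\Big[I+\frac{M^\top(I+\theta NN^\top)^{-1}M}{1+\beta}\Big]^{-1}\iota
\end{align*}
is nondecreasing in $\theta\ge0$ and in $\beta\ge0$. From \eqref{eq:mu}, $\mu_1\Xi=\mu_0-\iota$, $\nu_1\Xi=\nu_0$ and $\iota-\mu_0=M^\top\nu_0$. The partial derivatives of $\varphi$ at the origin are therefore $\|\eta_0\|_F^2$ and $\|\nu_0\|_F^2$. Both have positive limits, since $\eta_0=N^\top\nu_0$, and these limits are $\tr\mathcal D_\theta\Xi$ and $\tr\mathcal D_\beta\Xi$. The second derivatives of $\varphi$ are uniformly bounded near the origin. Taylor's theorem and monotonicity give, for large $L$ and all $\theta,\beta\ge0$,
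\begin{equation}\label{eq:mono}
\tr\big[(K^0_{\theta,\beta}-K_L)\Xi\big]\ge c^{-1}\min\{1,\theta+\beta\}.
\end{equation}

(i) Controllability and $C\neq0$ imply that some $CA^kB$ is nonzero. For the least such $k$, $\nu_0(k)\to CA^kB\Psi^{-1}\ne0$. Write $B=EJ$. Then $\nu_0^\top\nu_0=\mu_0^\top(I\otimes J^\top)\eta_0$, so the limit of $\eta_0$ is nonzero and \eqref{eq:mono} applies. Also $\tr\mathcal B\Xi>0$ by \eqref{eq:BI}, as $a_0>0$ and $b_0\ge0$. Apply $\tr(\,\cdot\,\Xi)$ to the expansion \eqref{eq:expansion}. By \eqref{eq:small}, the remainder is at most half of the positive terms when $c_0$ and $T$ are large. Since $K_L-K_\star=o(L/T)$, \eqref{eq:reg} gives \eqref{eq:lower}.

(ii) We claim that $\mathcal B,\mathcal D_\theta,\mathcal D_\beta$ are linearly independent for almost every plant. The set of all $(A,B,C,E)$ with $A$ Schur stable is open and connected. On this set, $P$ is real analytic by the implicit function theorem, and $a_d,b_d$ are real analytic. The series defining $\mathcal D_\theta$, $\mathcal D_\beta$ and $(\det\Sigma_x)\mathcal B$ through \eqref{eq:lim} converge geometrically in a complex neighborhood of each point. The Gram determinant of these three matrices is thus real analytic. It suffices to show that it is nonzero at one point, which need not be controllable.

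First let $n=3$, with one input and one output, and let $\mathbf e_k$ be the unit vectors. Take
\begin{gather*}
A=[\mathbf e_2\ \mathbf e_3\ 0],\quad B=\mathbf e_1,\\
E=[\mathbf e_1+\mathbf e_3\ \ 0\ \ 0],\quad C=\epsilon[1\ 1\ 1].
\end{gather*}
The coefficients of $G$ and $G_e$ are $\epsilon(1,1,1)$ and $\epsilon(2,1,1)$. The nonzero rows of $\Gamma$ are $\epsilon[1\ 1\ 0]$ and $\epsilon[1\ 0\ 0]$, and
\[
\Sigma_x=\begin{bmatrix}2&0&1\\0&2&0\\1&0&3\end{bmatrix}.
\]
To leading order as $\epsilon\to0$, we have $\mu_0=\iota$, $\mu_1(0)=-\epsilon^2[2\ 1\ 0]$ and $\eta_0=\epsilon^2\col(4,3,2,0,\dots)$. The nonzero rows of $\eta_1$ are $\epsilon^2[3\ 2\ 0]$ and $\epsilon^2[2\ 0\ 0]$, and $(b_1,b_2,b_3,\dots)=\epsilon^2(3,2,0,\dots)$. In \eqref{eq:B}, only the terms with $k=0$ and $k'<0$ are of order $\epsilon^2$. Consequently,
\begin{gather*}
\epsilon^{-2}\mathcal D_\beta\to[2\ \ 1\ \ 0],\qquad \epsilon^{-4}\mathcal D_\theta\to[18\ \ 8\ \ 0],\\
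\epsilon^{-2}\mathcal B\to-[3\ \ 2\ \ 0]\,\Sigma_x^{-1}=[-\tfrac95\ \ {-1}\ \ \tfrac35].
\end{gather*}
These rows are independent. In higher dimensions, pad $A,B,C$ with zeros and $E$ with an identity block. The first three entries of the first rows then have the same limits, and the claim follows.

Fix a plant with this independence and with $A$ invertible. Let $|\theta|+|\beta|\le\epsilon_1$ for a small constant $\epsilon_1$. By \eqref{eq:expansion} and Taylor's theorem, $K_{\theta,\beta}-K_\star$ differs from
\begin{equation}\label{eq:linear}
\tfrac LT\mathcal B+\theta\mathcal D_\theta+\beta\mathcal D_\beta
\end{equation}
by at most $(c\epsilon_1+cc_0^{-1/2}+o(1))(L/T+|\theta|+|\beta|)$. Independence gives \eqref{eq:lower}. For the remaining $\theta,\beta\ge0$, note that \eqref{eq:mono} applies because $\mathcal D_\theta\ne0$. It gives $\|K^0_{\theta,\beta}-K_L\|\ge\epsilon_1/c$, which dominates $\|K_{\theta,\beta}-K^0_{\theta,\beta}\|\le c\rho$ when $c_0$ is large.

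(iii) By Lemma~\ref{le:toep} and \eqref{eq:pert},
\[
(\hat\theta,\hat\beta)=-\tfrac LT\big[(a_0,b_0)+O(\rho)+o(1)\big].
\]
The leading terms of \eqref{eq:linear} now cancel by \eqref{eq:BI}. As $\rho^2=L/T$, \eqref{eq:expansion} and Taylor's theorem give $\|K_{\hat\theta,\hat\beta}-K_\star\|\le c\rho^3+o(L/T)$. Apply \eqref{eq:reg}.
\end{proof}

Since \eqref{eq:lower} holds for all weights at once, it covers every rule for choosing nonnegative weights, including one that knows the plant. By Theorem~\ref{th:bias}, SPC itself attains the order $(L/T)^2$.

\begin{remark}
Part (iii) determines the size of the uncertainty set $\{w:\|\Phi^\perp w\|^2\le\Lambda\}$ of \cite{wang}. Let $(u_f^*,w^*)$ be the saddle point of \eqref{eq:family} for the weights \eqref{eq:tuning}, let $y_f^*$ be its predicted output, and set
\[
\Lambda=\|\Phi^\perp w^*\|^2=\hat\theta^2\,(y_f^*)^\top\hat Sy_f^*/T .
\]
Since $\hat\theta<0$, $w^*$ maximizes $\mathcal J(u_f^*,Y_fg)$ over this set. Hence $(u_f^*,w^*)$ is also a saddle point of $\mathcal J+\hat\beta T\|\Phi^\dagger\phi\|^2$ with $w$ confined to the set. This radius is quadratic in the current state. For Hankel data, part (ii) shows that small weights of either sign generically fail, so a different adversary is needed.
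\end{remark}

\section{Min-Max DDPC from Complex Solutions}

We now drop Assumption~\ref{as:gauss} and allow the noise to be colored, non-Gaussian and present in every recorded signal.

\begin{ass}\label{as:noise}
The commanded excitation $r$ is known, and is white Gaussian with identity covariance. The recorded signal $\col(x,u,y)$ is the noise-free response to $u=r$ from rest, plus an arbitrary sequence $\xi$ that is independent of $r$.
\end{ass}

The sequence $\xi$ collects the effects of initial conditions, process noise, actuator noise and measurement noise. We condition on it and treat it as fixed.

\subsection{A Tuning-Free Min-Max Problem}
Generate a further independent copy $r'$ of $r$, which is never applied to the plant, and put $z=r+\ii r'$. Let $Z$ be the matrix whose column for the window starting at $t$ is $z_{[t-n:t+L-1]}$. Define
\begin{equation}\label{eq:R}
\begin{gathered}
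\Pi=\Phi Z^\top/T,\qquad \Pi_y=Y_fZ^\top/T,\\
\mathcal R=T^{-1}Z^\top\Pi^\top(\Pi\Pi^\top)^{-1}.
\end{gathered}
\end{equation}
Then $\Phi\mathcal R=I$, and in particular $\Phi\im\mathcal R=0$. For real $u_f,u_f'$, put $g=\mathcal R\col(x,u_f+\ii u_f')$. Its real part solves $\Phi\re g=\col(x,u_f)$ for \emph{every} $u_f'$. The variable $u_f'$ thus ranges over non-unique solutions to the behavioral representation. We give it to an adversary:
\begin{equation}\label{eq:game}
\min_{u_f\in\mathbb U^L}\ \max_{u_f'}\ \mathcal J(u_f,Y_f\re g)-\mathcal J(u_f',Y_f\im g).
\end{equation}
Here $\mathbb U\subseteq\mathbb R^m$ is closed and convex, with the origin in its interior. The adversary is not confined to a ball. It pays the control cost of its own trajectory $\im g$, so there is no radius or weight to choose.

To solve \eqref{eq:game}, let $\Theta_c=[\Gamma_c\ M_c]=Y_f\mathcal R$ and put
\[
H_c=I+M_c^\top M_c=H_1+\ii H_2,\qquad \mu_c=-H_c^{-1}M_c^\top\Gamma_c .
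\]
Write $u_f+\ii u_f'-\mu_cx=v_1+\ii v_2$ with $v_1,v_2$ real. Up to a term that depends only on $x$, the objective is
\begin{multline*}
\re\big[(v_1+\ii v_2)^\top H_c(v_1+\ii v_2)\big]\\
=v_1^\top H_1v_1-2v_1^\top H_2v_2-v_2^\top H_1v_2 .
\end{multline*}
If $\|\im M_c\|<1$, then $H_1\succ0$ and the problem is strictly convex-concave. Maximizing over $v_2$ leaves the Hessian $H_1+H_2H_1^{-1}H_2=(\re H_c^{-1})^{-1}$. Hence \eqref{eq:game} is the convex program
\begin{equation}\label{eq:qp}
\min_{u_f\in\mathbb U^L}\ (u_f-\re\mu_cx)^\top(\re H_c^{-1})^{-1}(u_f-\re\mu_cx),
\end{equation}
which has the same size as SPC. Denote its first move by $\pi_{\rm mm}(x)$. Without constraints, $\pi_{\rm mm}(x)=K_{\rm mm}x$ with $K_{\rm mm}=\re\mu_c(0)$.

\subsection{Exact Cancellation of the Noise in Expectation}
Under Assumption~\ref{as:noise},
\[
\Ex\Pi=\Pi_\circ\triangleq\diag([A^{n-1}B\ \cdots\ B],\,I),\qquad \Ex\Pi_y=\Theta\Pi_\circ,
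\]
and $\Pi_\circ\Pi_\circ^\top\succeq c^{-1}I$ by controllability. For $|\zeta|=1$, let $\Pi(\zeta)$ and $\Pi_y(\zeta)$ be the matrices that result if $z$ is replaced by $\zeta z$, both in the experiment and in $Z$, with $\xi$ unchanged. Put
\begin{equation}\label{eq:delta}
\delta(z)=\max_{|\zeta|=1}\big\{\|\Pi(\zeta)-\Pi_\circ\|+\|\Pi_y(\zeta)-\Theta\Pi_\circ\|\big\}.
\end{equation}
This quantity is used only in the analysis.

\begin{theorem}\label{th:exact}
Let Assumption~\ref{as:noise} hold, in either format and for any $L$ and $T$. For each $\epsilon>0$ there is $\delta_0>0$, depending only on $\epsilon$ and the plant, with the following property. Let $f$ be holomorphic on $\{\Theta':\|\Theta'-\Theta\|<\epsilon\}$. Let $\chi(z)$ be bounded and measurable, vanish when $\delta(z)>\delta_0$, and satisfy $\chi(\zeta z)=\chi(z)$ for $|\zeta|=1$. Then
\begin{equation}\label{eq:exact}
\Ex\big[\chi\cdot(f(\Theta_c)-f(\Theta))\big]=0 .
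\end{equation}
In particular, $\Ex[f(\Theta_c)\mid\delta\le\delta_0]=f(\Theta)$ whenever the condition has positive probability. If $\|\xi(t)\|\le\bar\xi$ for all $t$, then $\Pr(\delta>\delta_0)\le cL^2e^{-T/(cL^2)}$, with $c$ depending also on $\bar\xi$ and $\epsilon$.
\end{theorem}
\begin{proof}
Write $\Phi=\Phi[r]+\Phi_\xi$ and $Y_f=\Theta\Phi[r]+Y_\xi$, where $\Phi[r]$ is the noise-free data matrix. It is linear in $r$, and we extend it linearly to complex inputs. For $|\zeta|=1$ we have $\re(\zeta z)=(\zeta z+\zeta^{-1}\bar z)/2$. Multiplying by the instrument $\zeta Z^\top$ removes the negative power of $\zeta$:
\begin{equation}\label{eq:poly}
\begin{aligned}
\Pi(\zeta)&=\tfrac1T\big(\tfrac12\Phi[\bar z]+\zeta\Phi_\xi+\tfrac12\zeta^2\Phi[z]\big)Z^\top,\\
\Pi_y(\zeta)&=\Theta\Pi(\zeta)+\tfrac\zeta T(Y_\xi-\Theta\Phi_\xi)Z^\top .
\end{aligned}
\end{equation}
Use these polynomials to define $\Pi(\zeta),\Pi_y(\zeta)$ for $|\zeta|\le1$. If $\delta(z)\le\delta_0$, the maximum principle extends the bound in \eqref{eq:delta} to the closed disk. For small $\delta_0$, the matrix
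\[
\Theta_c(\zeta)=\Pi_y(\zeta)\Pi(\zeta)^\top\big(\Pi(\zeta)\Pi(\zeta)^\top\big)^{-1}
\]
is then holomorphic near the closed disk and lies within $c\delta_0<\epsilon$ of $\Theta$. By \eqref{eq:poly}, $\Theta_c(0)=\Theta$. The mean value property gives
\[
\frac1{2\pi}\int_0^{2\pi}f\big(\Theta_c(e^{\ii\omega})\big)\,\mathrm d\omega=f(\Theta).
\]
Multiply by $\chi(z)$ and take expectations. Since $e^{\ii\omega}z$ has the same law as $z$ and $\chi$ is invariant, \eqref{eq:exact} follows.

The coefficients of a quadratic polynomial are averages, with unimodular weights, of its values at the cube roots of unity. So $\delta(z)$ is at most three times the maximum in \eqref{eq:delta} over these three points, and each of the three values has the same law. For bounded $\xi$, the Hanson--Wright and Gaussian tail bounds show that a given entry of $\Pi$ or $\Pi_y$ deviates from its mean by more than $\delta_0/(cL)$ with probability at most $ce^{-T/(cL^2)}$. A union bound over the $O(L^2)$ entries completes the proof.
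\end{proof}

The noisy experiment is thus one point on a circle of equally likely experiments, and the center of that circle is noise-free. Theorem~\ref{th:exact} applies to the predictor, to the gain $K_{\rm mm}$, and to the optimal value of \eqref{eq:game} without constraints. Each is the real part of a holomorphic function of $\Theta_c$.

\subsection{Closed-Loop Guarantee}
We call the noise \emph{spectrally flat} with constant $\sigma$ if
\begin{equation}\label{eq:flat}
\langle\xi\rangle\le\sigma\sqrt\ell\quad\text{and, in format (H),}\quad\|\xi\|\le\sigma\sqrt T .
\end{equation}
By Lemma~\ref{le:gram} and the chi-square tail bound, Gaussian signals satisfy \eqref{eq:flat} with high probability. The same tail bounds apply to stably filtered, bounded, zero-mean independent noise. In format (H), \eqref{eq:flat} excludes constant offsets and pure tones. The controller does not need to know $\sigma$.

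Let $\pi_L(x)$ be the first move of the model-based predictive controller with horizon $L$ and input constraint $\mathbb U$.

\begin{theorem}\label{th:rate}
Let Assumption~\ref{as:noise} and \eqref{eq:flat} hold, in either format, and fix $\bar x>0$. There are $c_0$ and $c$, depending only on the plant, $\sigma$, $\mathbb U$ and $\bar x$, such that the following holds under \eqref{eq:range}. On an event $\Omega$ of probability at least $1-cT^{-9}$, problem \eqref{eq:game} is strictly convex-concave and $K_{\rm mm}$ is stabilizing. Moreover,
\begin{gather}
\Ex\big[1_\Omega\Reg(K_{\rm mm})\big]\le c/T+c\alpha^{L},\label{eq:rate}\\
\Ex\Big[1_\Omega\sup_{\|x\|\le\bar x}\|\pi_{\rm mm}(x)-\pi_L(x)\|^2\Big]\le c/T .\label{eq:law}
\end{gather}
\end{theorem}
\begin{proof}
\emph{Step 1: an invariant cutoff.} Define $\delta_\sharp$ as in \eqref{eq:delta}, with the $\sharp$-norm. Let $\tau(z)$ be the largest of $\delta_\sharp/(\rho\sqrt\ell)$, $\langle z\rangle/\sqrt\ell$ and, in format (H), $\|z\|/\sqrt T$. It is invariant under $z\mapsto\zeta z$. Lemma~\ref{le:gram}, applied at the cube roots of unity, gives a constant $c_1$ independent of $c_0$ such that
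\[
\Omega=\{\tau\le c_1\}\quad\text{satisfies}\quad\Pr(\Omega)\ge1-cT^{-9}.
\]
Let $\chi=\min\{1,\max\{0,2-\tau/c_1\}\}$. On its support, \eqref{eq:small} gives
\begin{equation}\label{eq:support}
\delta\le\delta_\sharp\le2c_1(c_0\ell)^{-1/2}.
\end{equation}
For large $c_0$, Lemma~\ref{le:toep} and Neumann series show that $(\Pi\Pi^\top)^{-1}$, $\Theta_c$, $H_c^{-1}$ and $\mu_c$ are there within $c\delta_\sharp$, in $\sharp$-norm, of $(\Pi_\circ\Pi_\circ^\top)^{-1}$, $\Theta$, $H^{-1}$ and $\mu_1$. In particular, $\|\im M_c\|<1$. Since $L\ge\log c_0$, the gain $K_{\rm mm}$ also lies in the neighborhood where \eqref{eq:reg} holds.

\emph{Step 2: a gradient bound independent of $L$.} Let $f$ be one entry of $\mu_c$ or $H_c^{-1}$, and let $f_\circ$ be the same entry of $\mu_1$ or $H^{-1}$. We work on the support of $\chi$. By the product rule and the formula for the differential of an inverse, $\mathrm df$ is a sum of boundedly many terms
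\[
v^\top\mathsf C(\mathrm ds,s')v',
\]
where $s,s'$ are channels of $z$ or of the recorded data. Each of $v,v'$ is obtained by applying to a coordinate vector a bounded number of the matrices $\Pi$, $\Pi_y$, those in Step 1, channel selections and transposes. By Step 1 and Lemma~\ref{le:toep}, there are therefore vectors $v_\circ,v_\circ'$ with
\begin{equation}\label{eq:split}
\|v_\circ\|_1+\|v'_\circ\|_1\le c,\quad |v-v_\circ|_\sharp+|v'-v'_\circ|_\sharp\le c\delta_\sharp .
\end{equation}

Stability of $A$ gives $\|\mathrm ds\|\le c\|\mathrm dz\|$ and $\langle s'\rangle\le c\langle z\rangle+\langle\xi\rangle\le c\sqrt\ell$. In format (H), the latter bound uses that the tail of the response cut off at the end of the experiment has $\ell_1$ norm at most $c\|r\|\le c\sqrt T\langle z\rangle$.

In format (I), \eqref{eq:bilin} now bounds each term by $c\|\mathrm dz\|/\sqrt T$. In format (H), we also have $\|s'\|\le c\sqrt T$, so every entry of $\mathsf C(\mathrm ds,s')$ is at most $c\|\mathrm dz\|/\sqrt T$ by the Cauchy--Schwarz inequality. This bounds $v_\circ^\top\mathsf C(\mathrm ds,s')v'_\circ$ by $c\|\mathrm dz\|/\sqrt T$. By \eqref{eq:bilin} and \eqref{eq:split}, the rest of the term is at most $c\delta_\sharp\sqrt{\ell/T}\,\|\mathrm dz\|$, which has the same bound by \eqref{eq:support}. In both formats,
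\begin{equation}\label{eq:grad}
\|\nabla f\|\le c/\sqrt T .
\end{equation}

\emph{Step 3: mean square error.} The function $\chi\cdot(f-f_\circ)$ of $(r,r')$ is Lipschitz, and it has mean zero by Theorem~\ref{th:exact}. On the support of $\chi$, we have $|f-f_\circ|\le c$, and each of the $O(L^2)$ entries of $\Pi(\zeta),\Pi_y(\zeta)$ has a bounded gradient. This gives the crude bound $\|\nabla\chi\|\le cT^3$. Also, $\nabla\chi=0$ almost everywhere on $\Omega$. The Poincar\'e inequality and \eqref{eq:grad} yield
\begin{equation}\label{eq:mse}
\Ex\big[1_\Omega|f-f_\circ|^2\big]\le c/T+cT^6\Pr(\Omega^{\rm c})\le c/T .
\end{equation}
Applying this to the entries of $\mu_c(0)$ and using \eqref{eq:reg} proves \eqref{eq:rate}.

\emph{Step 4: input constraints.} Let $\mathbb U$ contain the ball of radius $2\epsilon_2$ about the origin, and let $\|x\|\le\bar x$. The zero input is feasible and has bounded cost. The model-based optimal input and state sequences therefore have bounded $\ell_2$ norm, uniformly in $L$. Within a bounded number $k_0\le L$ of steps, either the horizon ends or the state becomes so small that all moves of the unconstrained optimal continuation have norm at most $\epsilon_2$. By the principle of optimality, this continuation is part of the optimal plan. The constraints from step $k_0$ on are thus inactive and can be dropped.

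Let the columns of $J$ select the first $k_0$ moves. Consider a quadratic program with unconstrained minimizer $v$ and inverse Hessian $V$, in which only these moves are constrained. Its solution is
\[
v+VJ(J^\top VJ)^{-1}(p-J^\top v),
\]
where $p$ is the projection of $J^\top v$ onto $\mathbb U^{k_0}$ in the metric $(J^\top VJ)^{-1}$. By strong convexity, $p$ is Lipschitz in $(J^\top v,J^\top VJ)$ as long as these are bounded and $J^\top VJ\succeq c^{-1}I$.

Compare the choices $(v,V)=(\mu_1x,H^{-1})$ and $(\re\mu_cx,\re H_c^{-1})$. On $\Omega$, the two solutions differ by at most $c\delta_\sharp$, which is below $\epsilon_2$ for large $c_0$. The second solution therefore satisfies the dropped constraints and solves \eqref{eq:qp}. Its first move is part of $p$, which depends in a Lipschitz way on boundedly many entries of $\mu_c$ and $H_c^{-1}$. Now \eqref{eq:law} follows from \eqref{eq:mse}.
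\end{proof}

Data that obey Assumption~\ref{as:gauss} also obey Assumption~\ref{as:noise} with $r=u$, and they satisfy \eqref{eq:flat} with probability tending to one. Theorems~\ref{th:lower} and~\ref{th:rate} therefore apply to the same experiment.

\begin{corollary}\label{co:sep}
Let Assumption~\ref{as:gauss} hold, let the plant be as in Theorem~\ref{th:lower}(i) or (ii) according to the format, and let $T\to\infty$.
\begin{enumerate}
\item[(i)] In format (H), take $L=\lfloor T^\kappa\rfloor$ with $1/2<\kappa<1$. With probability tending to one, $\inf_{\theta,\beta\ge0}\Reg(K_{\theta,\beta})\ge T^{2\kappa-2}/c$.
\item[(ii)] In format (I), take $L=\lfloor T/c_0\rfloor$. With probability tending to one, $\inf_{\theta,\beta\ge0}\Reg(K_{\theta,\beta})$ exceeds a positive constant.
\end{enumerate}
In both cases, $T\Reg(K_{\rm mm})$ is bounded in probability.
\end{corollary}

\section{An Analytical Case Study}
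Consider the scalar plant with $A=0.8$, $B=E=1$ and $C^2=0.68$, under Assumption~\ref{as:gauss}. Then $P=1$, $\Psi=2$, $K_\star=-0.4$ and $A_\star=0.4$. In the limit of long horizons and for $k\ge0$,
\[
\eta_0(k)=\tfrac12(0.4)^k,\qquad \eta_1(k)=-\mu_1(k)=0.8\,\eta_0(k),
\]
and $\mu_0=\iota-\eta_0$. Furthermore, $b_d=\frac{17}{42}(0.4)^{|d|}$, $a=1-b$ and $\Sigma_x=50/9$. It follows that $\mathcal D_\theta=5/21$ and $\mathcal D_\beta=17/105$. Summing the geometric series in \eqref{eq:B} gives $\mathcal B\approx0.147$ in format (H), and \eqref{eq:BI} gives $\mathcal B\approx0.207$ in format (I). To leading order,
\[
K_{\theta,\beta}\approx-0.4+\mathcal B\,\frac LT+0.238\,\theta+0.162\,\beta .
\]
All three corrections weaken the feedback. In both formats, positive weights therefore increase the error of SPC, while a small negative $\theta$ reduces it. This is the ordering that was observed numerically in \cite{wang}, although on a different plant and at a short horizon. In format (I), the rule \eqref{eq:tuning} gives $\hat\theta\approx-\frac{25}{42}L/T$ and $\hat\beta\approx-\frac{17}{42}L/T$. The scheme \eqref{eq:game} has a gain error of order $T^{-1/2}$ in both formats.

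\section{Conclusion}
For stable plants with measured state and white Gaussian excitation, we have shown that the way a DDPC scheme selects among non-unique solutions can determine the order of its closed-loop regret at long horizons. Under the generic conditions of Theorem~\ref{th:lower}, SPC has a gain bias of order $L/T$ that projection-based and squared-norm regularization cannot remove. Complex solutions to the behavioral representation cancel the effect of noise in expectation without a noise model. They lead to a convex, tuning-free min-max scheme whose regret is $O(1/T)$ for spectrally flat noise.

The lower bound concerns the family \eqref{eq:family}, and does not cover nonsmooth penalties or predictors with imposed causal or state-space structure. Output constraints, unstable plants and noise that reacts to the excitation remain open.

\end{document}
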